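# Local adaptive smoothing by a globally fitted neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a network with one hidden layer, fitted once to the whole sample by penalized least squares, estimates the regression function and its derivatives *at every point* at the minimax rate for the smoothness at that point, up to a factor $n^{o(1)}$. The result covers logistic networks with one predictor and Gaussian radial networks with any number of predictors. The penalty is of BIC type, with a slight surcharge on steep nodes, and uses no knowledge of the smoothness. If the smoothness is known, the loss can be reduced to a power of $\log n$. We assume a bounded regression function, sub-Gaussian errors and a design density bounded above and below. The estimator is a near-global minimizer over bounded networks whose output weights obey a polynomial bound that grows with the slope of the node. As an application, we obtain rates for a rolling plug-in bandwidth selector based on this network, for Hölder regression functions and windows with a nondegenerate bias functional.

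**AMS subject classifications:** 62G08, 62G20, 41A30.

## 1. Aims and motivations

Consider the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\mathcal X=[0,1]^D,\qquad i=1,\dots,n. \tag{1}$$

A local polynomial with bandwidth $h$ estimates a derivative of order $j$ with a standard deviation of order $(nh^{D+2j})^{-1/2}$. The ideal bandwidth at $x$ balances this against the bias. It is unknown and changes with $x$.

For $D=1$, Giordano & Parrella (2014) estimate it by their Global Adaptive Smoothing (GAS) method. They fit one sigmoidal network to all the data, choose its size by BIC, differentiate it, and average the squared derivative over rolling windows. The method presupposes two properties: a network tuned for its overall fit should be accurate in each small window, and it should remain accurate after differentiation.

Their analysis does not establish these properties. Their Proposition 3(ii) applies a sieve rate to the observations in a window, although the network has been fitted to the whole sample. Their Lemma 3 treats differentiation as a bounded operator on $L^2$, which it is not: two logistic nodes of slope $a$ can form a bump with norm of order $a^{-1/2}$ whose derivative has norm of order $a^{1/2}$.

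The aim of this paper is to prove both properties for a modified BIC fit. We treat logistic networks when $D=1$ and Gaussian radial networks for every $D$, under the weight bounds of section 2. We assume that $m$ is bounded, the errors are sub-Gaussian and the design density is bounded above and below. The main result, Theorem 2, implies that a single fitted network $\hat q$ satisfies

$$|\partial^\nu\hat q(x)-\partial^\nu m(x)|\le n^{-\frac{s-|\nu|}{2s+D}+o(1)},\qquad |\nu|<s,$$

at every point $x$ where $m$ has Hölder smoothness $s$, however irregular $m$ is elsewhere. The exponent is the minimax one (Stone, 1980), and the estimator does not depend on $x$, $s$ or $\nu$.

Pointwise rates of this kind, with a smaller, logarithmic loss, are classical for methods which select a bandwidth at each point (Lepski *et al.*, 1997; Goldenshluger & Nemirovski, 1997). For globally fitted networks, the theory of adaptation concerns the integrated risk (Barron, 1994; Krzyżak & Linder, 1998; Suzuki, 2019; Parhi & Nowak, 2023). Such bounds allow the whole error to concentrate in one window, and they do not control derivatives.

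Stronger modes of convergence have been obtained by adding a smoothing device to the network. Gallant & White (1992) prove consistency of derivatives under a Sobolev norm constraint. Imaizumi (2023) obtains sup-norm rates by adversarial training on responses presmoothed by another estimator. The preprint arXiv:2612.09358 obtains sup-norm rates for networks penalized through their local oscillations. Banerjee & Sarkar (2026) point out the lack of pointwise guarantees for global fits. They obtain pointwise adaptation, for $s\le1$ and up to logarithms, by training a new network near each query point and choosing the neighbourhood by Lepski's method. To our knowledge, Theorem 2 is the first pointwise adaptation result for a network fitted globally to the raw responses with a penalty on its parameters alone.

We compare the minimizer with local modifications of itself, as Schmidt-Hieber & Zamolodtchikov (2024) do for Lipschitz least squares. For networks the difficulty is that nodes of different widths may have enormous weights which cancel, so the nodes in a window cannot simply be deleted. We show that they can be cut out at a cost governed by the steep nodes in a thin shell around the window. The hole-filling iteration of elliptic regularity theory (Widman, 1971) then removes the shell from the bound.

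Section 2 defines the estimator and section 3 states the main results. Section 4 discusses the choice of the penalty, section 5 returns to bandwidth selection, and section 6 lists the limits of the results. The proofs are in the appendix.

## 2. The estimator: From a global criterion to local smoothing

A network is a function

$$q(x)=c_0+\sum_{k=1}^d c_k\,\Gamma\big(a_k(x-t_k)\big), \tag{2}$$

together with its list of nodes. We call $a_k$ the *slope* and $t_k\in\mathbb R^D$ the *centre* of node $k$. We consider two cases:

- **(L)** $D=1$ and $\Gamma(u)=1/(1+e^{-u})$;
- **(G)** $D\ge1$ and $\Gamma(u)=e^{-|u|^2}$.

A network is *admissible* if all its nodes satisfy

$$a_k\ge1,\qquad |c_k|\le n\,a_k^{\beta},\qquad\text{where }\beta=2D+2. \tag{3}$$

Let $\mathcal Q$ be the set of admissible networks, of any size $d\ge0$, with $\sup_{\mathbb R^D}|q|\le n$. Given $a_*\ge1$ and $0\le\theta\le1$, put

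$$\psi(a)=\max\{1,\ (a/a_*)^\theta,\ a/n\},\qquad \operatorname{pen}(q)=\sum_{k=1}^d\psi(a_k),$$

$$\mathcal C(q)=\sum_{i=1}^n[Y_i-q(X_i)]^2+\gamma\operatorname{pen}(q),\qquad\gamma=\kappa\log n. \tag{4}$$

The estimator is any $\hat q\in\mathcal Q$ with $\mathcal C(\hat q)\le\inf_{\mathcal Q}\mathcal C+\gamma$. From now on $a_k,c_k,t_k$ denote its parameters.

For $\theta=0$, all nodes with slope at most $n$ cost the same, so (4) is a BIC criterion with constant $\kappa$. A positive $\theta$ adds a surcharge on steep nodes.

## 3. Theoretical results for the rate of convergence

The assumptions are stated in full in the appendix. They require (a1) sub-Gaussian errors, (a2) a bounded $m$, (a3) a sufficiently large constant $\kappa$, and (a4) an i.i.d. design with density bounded above and below.

Fix an integer $\ell\ge0$, which the estimator does not use. The results of this section hold for $n\ge n_0$. The constants $C$ and $n_0$ depend only on $\ell$, $D$ and the constants in the assumptions, and not on $a_*$ or $\theta$. We write $B(x,h)$ for the closed Euclidean ball.

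The first result is an oracle inequality on every window. It bounds both the error in the window and the steep nodes placed there.

**Theorem 1.** *Assume (a1)–(a3), in case (L) or (G). With probability at least $1-1/n$, for all $x\in\mathcal X$, all $h\in[1/n,1]$ and all polynomials $g$ of degree at most $\ell$ with $|g|\le n$ on $B(x,h)$,*

$$\sum_{X_i\in B(x,h/2)}(\hat q-m)^2(X_i)+\gamma\sum_{\substack{k:\ t_k\in B(x,h/2)\\ a_k>(\log n)^C/h}}\psi(a_k)\ \le\ 6\sum_{X_i\in B(x,h)}(g-m)^2(X_i)+(\log n)^C\psi(1/h). \tag{5}$$

Call $(x,h,g)$ *balanced* if $x\in\mathcal X$, $0<h\le1$, $g$ is a polynomial of degree at most $\ell$, and

$$\sup_{B(x,h)\cap\mathcal X}|m-g|\le(nh^D)^{-1/2}. \tag{6}$$

This says that the bias at bandwidth $h$ does not exceed the order of the standard deviation. The largest such $h$ is the ideal local bandwidth at $x$.

**Theorem 2.** *Assume (a1)–(a4), in case (L) or (G). Let $\theta>0$ and $\rho_n=(\log n)^{C/\theta}$. With probability at least $1-2/n$, for all balanced $(x,h,g)$ with $nh^D\ge\rho_n$ and $h\le1/a_*$, and all multi-indices with $|\nu|\le\ell$,*

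$$|\partial^\nu\hat q(x)-\partial^\nu g(x)|\le\frac{\rho_n\,(a_*h)^{-\theta/2}}{\sqrt{nh^{D+2|\nu|}}}. \tag{7}$$

**Remark 1.** One event serves for all points, bandwidths and derivatives. Boundary points are included. Outside $B(x,h)$, nothing is required of $m$ except boundedness.

## 4. Setting the parameters $a_*$ and $\theta$

Say that $m$ has smoothness $(s,H)$ at $x$ if $|m(u)-g_x(u)|\le H|u-x|^s$ on $\mathcal X$ for some polynomial $g_x$ of degree less than $s$. We then write $\partial^\nu m(x)=\partial^\nu g_x(x)$.

**Corollary 1.** *Assume (a1)–(a4), in case (L) or (G), and fix $0<s_0\le s_1$ and $H\ge1$. For large $n$, each of the following holds with probability at least $1-2/n$. The constants may now depend also on $s_0,s_1,H$.*

*(i) Let $a_*=1$ and $\theta=(\log\log n/\log n)^{1/2}$. For all $s\in[s_0,s_1]$, all $x$ at which $m$ has smoothness $(s,H)$, and all $|\nu|<s$,*

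$$|\partial^\nu\hat q(x)-\partial^\nu m(x)|\le e^{C\sqrt{\log n\,\log\log n}}\;n^{-\frac{s-|\nu|}{2s+D}}. \tag{8}$$

*(ii) For a given $s\in[s_0,s_1]$, let $a_*=n^{1/(2s+D)}$ and $\theta=1$. Then (8) holds for this $s$ with the first factor replaced by $(\log n)^C$.*

When $m$ belongs to a Hölder ball, these are sup-norm rates for the function and its derivatives.

Without the surcharge, we obtain adaptation with a logarithmic loss at most points of every balanced window.

**Theorem 3.** *Assume (a1)–(a4), in case (L) or (G), and let $\theta=0$. For $n\ge n_0$, with probability at least $1-2/n$, the following holds for all balanced $(x,h,g)$ with $nh^D\ge(\log n)^C$. For every $z\in B(x,h/4)\cap\mathcal X$ outside a set of volume at most $h^D/\log n$, and all $|\nu|\le\ell$,*

$$|\partial^\nu\hat q(z)-\partial^\nu g(z)|\le(\log n)^C\,(nh^{D+2|\nu|})^{-1/2}.$$

## 5. The network at work: Rolling bandwidth selection

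Let $D=1$. For a local polynomial of order $p$ and a window $I$, the target of the GAS method and its estimator are

$$h_I=\left\{\frac{C_0\,\sigma_\varepsilon^2|I|}{n\int_I[m^{(p+1)}]^2f_X}\right\}^{\frac1{2p+3}},\qquad \hat h_I=\left\{\frac{C_0\,\hat\sigma_\varepsilon^2|I|}{\sum_{X_i\in I}[\hat q^{(p+1)}(X_i)]^2}\right\}^{\frac1{2p+3}}.$$

Here $C_0$ is a known constant and $\hat\sigma^2_\varepsilon$ is the sample variance of the residuals. These are equations (8) and (19) of Giordano & Parrella (2014), with our network as the pilot.

**Corollary 2.** *Assume (a1)–(a4), with errors i.i.d. of variance $\sigma_\varepsilon^2>0$. Let $m$ be Hölder of order $s>p+1$ on $[0,1]$, let $\hat q$ be tuned as in Corollary 1(i), and fix $c>0$. With probability tending to one,*

$$\left|\frac{\hat h_I}{h_I}-1\right|\le n^{-\frac{s-p-1}{2s+1}+o(1)}+C\sqrt{\frac{\log n}{n|I|}}$$

*for all intervals $I\subset[0,1]$ with $|I|\ge(\log n)^2/n$ and $\int_I[m^{(p+1)}]^2\ge c|I|$.*

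**Remark 2.** Take $p=1$ and $s=4$. Let $I$ be centred at an interior point $x$ with $m''(x)\ne0$, and let $f_X$ have a bounded second derivative. By Taylor's formula, $h_I$ differs from the asymptotically optimal local bandwidth by a relative error $O(|I|^2)$. Thus $\hat h_I$ estimates that bandwidth at the relative rate $n^{-2/9+o(1)}$ for *every* window length between $n^{-5/9}$ and $n^{-1/9}$. The exponent $2/9$ is the optimal one of Wang & Gasser (1996).

## 6. Computational considerations and limits

The results concern near-global minimizers of (4), and we make no claim about the output of gradient descent. The logarithmic exponents have not been optimized, so the bounds are of asymptotic interest.

The proof uses the fact that the bound in (3) grows with the slope. We do not know whether it can be replaced by a bound independent of the slope, or whether the exceptional set in Theorem 3 can be removed. Logistic ridge networks with several predictors are not covered.

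## Appendix: The local accuracy of the fitted network

### Assumptions

- **(a1)** $E\{\exp(\sum_iu_i\varepsilon_i)\mid X_1,\dots,X_n\}\le\exp(\sigma^2|u|^2/2)$ for all $u\in\mathbb R^n$.
- **(a2)** $|m|\le M$ on $\mathcal X$.
- **(a3)** $\kappa$ is fixed and at least the constant $\kappa_0(\sigma,D)\ge1$ of Lemma 1.
- **(a4)** The $X_i$ are i.i.d., with a density $f_X$ lying between two positive constants on $\mathcal X$.

Throughout, $n$ is large and $L=\lceil(\log n)^2\rceil$. The symbol $\Lambda$ stands for a factor $(\log n)^C$, which may change from line to line. A quantity is *negligible* if it is bounded by $n^Ce^{-cL}$ for constants $C,c>0$. We write $u\simeq v$ if $\sup_{\mathbb R^D}|u-v|$ is negligible. Put $\|u\|_n^2=\sum_iu(X_i)^2$ and $\Gamma_k=\Gamma(a_k(\cdot-t_k))$.

The function $\psi$ is nondecreasing, with $\psi(1)=1$ and

$$\psi(\lambda a)\le\lambda\psi(a)\qquad(\lambda\ge1). \tag{9}$$

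In case (L), for $|y|\le1$,

$$|\Gamma(u+iy)|\le\min(1,e^{u}),\qquad|1-\Gamma(u+iy)|\le\min(1,e^{-u}),\qquad|\Gamma'(u+iy)|\le e^{-|u|}. \tag{10}$$

In case (G), $\Gamma$ extends to an entire function with

$$|\Gamma(u+iy)|=e^{|y|^2-|u|^2}\le2e^{|y|^2-|u|}. \tag{11}$$

**Lemma 1.** *Under (a1) there is $\kappa_0=\kappa_0(\sigma,D)\ge1$ such that the following holds with probability at least $1-1/n$. We have $\sum_i\varepsilon_i^2\le Cn$, and every admissible network $v$ without constant term and with $\operatorname{pen}(v)\le n^3$ satisfies*

$$2\Big|\sum_i\varepsilon_iv(X_i)\Big|\le\tfrac14\|v\|_n^2+\tfrac12\kappa_0\operatorname{pen}(v)\log n.$$

*Proof.* Condition on the design. By (a1), the event $|\sum_i u_i\varepsilon_i|>\sigma|u|\sqrt{2t}$ has probability at most $2e^{-t}$. A $1/2$-net of the unit sphere gives $\sum_i\varepsilon_i^2\le Cn$ outside an event of probability $e^{-n}$.

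The networks in question have $d\le n^3$ nodes, slopes at most $n^4$ and weights at most $n^{1+4\beta}$. A centre of norm greater than $n$ can be moved radially to norm $n$ with negligible effect on $\mathcal X$. Rounding the parameters therefore gives, for each $d\ge1$, a set of at most $n^{C_Dd}$ functions which contains a $v'$ within $n^{-2}$ of $v$ on $\mathcal X$.

Take $t=(C_D+3)d\log n$ and a union bound over these sets. Outside an event of probability $1/(2n)$, every such $v'$ satisfies

$$2\Big|\sum_i\varepsilon_iv'(X_i)\Big|\le\tfrac18\|v'\|_n^2+16\sigma^2t.$$

The claim follows, because $\|v'\|_n^2\le2\|v\|_n^2+1$, $|\sum_i\varepsilon_i(v-v')(X_i)|\le1$ and $d\le\operatorname{pen}(v)$. □

From now on we assume (a1)–(a3) and work on this event. Comparison with the zero network gives $\mathcal C(\hat q)\le Cn$. Hence

$$\operatorname{pen}(\hat q)\le n,\qquad d\le n,\qquad a_k\le n^2,\qquad|c_k|\le n^{1+2\beta}. \tag{12}$$

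We shall use minimality in the following form. Suppose that $|F|$ exceeds $n$ by at most a negligible amount on $\mathbb R^D$, and that $F\simeq\tilde q$ for an admissible network $\tilde q$. Then $(1-n^{-5})\tilde q\in\mathcal Q$, and its residual sum of squares differs from that of $F$ by $o(1)$. So

$$\mathcal C(\hat q)\le\sum_i[Y_i-F(X_i)]^2+\gamma\operatorname{pen}(\tilde q)+2\gamma. \tag{13}$$

### Replacing analytic functions by few nodes

Let $b\ge1$, $r\ge1/b$ and $\lambda\ge1$, and put $U=\lambda nb^\beta$. A real function $\phi$ on $\mathbb R^D$ is a *$(b,r,\lambda)$-packet* if, for some $x_0\in\mathbb R^D$, the following holds.

- In case (L), $\phi(-\infty)=0$, and $\phi$ is holomorphic on the strip $|y|\le1/b$ with $|\phi'(u+iy)|\le bUe^{-|u-x_0|/r}$.
- In case (G), $\phi$ is entire with $|\phi(u+iy)|\le Ue^{-|u-x_0|/r+b^2|y|^2}$.

The next lemma combines classical inversion formulas (Hirschman & Widder, 1955) with a lattice quadrature, in the spirit of Maz'ya & Schmidt (1996).

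**Lemma 2.** *Let $\phi$ be a $(b,r,\lambda)$-packet with $b,r,\lambda\le n^C$. Then $\phi\simeq w$ for an admissible network $w$ without constant term such that*

$$\operatorname{pen}(w)\le\Lambda\,(br)^D\lambda^{1/2}\,\psi(b).$$

*Proof.* Put $\alpha=8\lambda^{1/\beta}b$. We first find a real function $v$ with

$$\phi(x)=\int v(t)\,\Gamma(\alpha(x-t))\,dt. \tag{14}$$

In case (L), let
$$v(t)=\frac{\alpha}{2\pi}\int_{-\pi/\alpha}^{\pi/\alpha}\phi'(t+iy)\,dy.$$
Its Fourier transform is that of $\phi'$ multiplied by $\sinh(\pi\xi/\alpha)/(\pi\xi/\alpha)$. The reciprocal of this factor is the transform of the logistic density $\alpha\Gamma'(\alpha\,\cdot)$. Thus $\phi'=v*\alpha\Gamma'(\alpha\,\cdot)$, and integration gives (14).

In case (G), let $Z,Z'$ be independent with density $(\alpha^2/\pi)^{D/2}e^{-\alpha^2|z|^2}$, and put
$$v(t)=(\alpha^2/\pi)^{D/2}E\phi(t+iZ).$$
The right side of (14) is $E\phi(x+Z'+iZ)$. This equals $\phi(x)$ by the mean value property in each coordinate.

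In both cases $\alpha\ge8b$. So the integrand in (14) is holomorphic in $t$ on the tube $\max_j|\operatorname{Im}t_j|\le1/\alpha$, where it is bounded by $C\alpha^DUe^{-|\operatorname{Re}t-x_0|/r}$, uniformly in real $x$. The same bound holds for $v$. Shifting contours bounds the Fourier transform of the integrand by $CU(\alpha r)^De^{-\sum_j|\xi_j|/\alpha}$.

Put $\Delta=1/(\alpha L)$. By Poisson summation, replacing (14) by its Riemann sum on $\Delta\mathbb Z^D$ causes a negligible error. So does discarding the terms with $|t-x_0|>Lr$.

There remain at most $(3L^2\alpha r)^D$ nodes, all of slope $\alpha$. Their weights satisfy $\Delta^D|v(t)|\le CU/L^D\le U\le n\alpha^\beta$. By (9), each costs at most $8\lambda^{1/\beta}\psi(b)$. The bound follows since $(D+1)/\beta=1/2$. □

The exponent $1/2$ in this lemma prevents the nodes of $\hat q$ from crowding together.

**Lemma 3.** *For every $b\in\{1,2,4,\dots\}$ and $x_0\in\mathbb R^D$, at most $\Lambda$ nodes of $\hat q$ satisfy $b/2<a_k\le b$ and $|t_k-x_0|\le1/b$. Consequently, for all $A\ge1$ and $u\in\mathbb R^D$,*

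$$\sum_{k:\,a_k\le A}|c_k|e^{-a_k|u-t_k|}\le\Lambda nA^\beta. \tag{15}$$

*Proof.* Suppose there are $N\ge1$ such nodes. By (3), (10) and (11), their sum is a $(b,2/b,6N)$-packet. By (9), they cost at least $N\psi(b)/2$ in total. Replace them by the network of Lemma 2, and apply (13) with $F=\hat q$. This gives

$$N\psi(b)/2\le\Lambda N^{1/2}\psi(b)+2,$$

so $N\le\Lambda$.

For (15), partition $\mathbb R^D$ into cubes of diameter $1/b$. The nodes with slopes in $(b/2,b]$ then contribute at most $\Lambda nb^\beta$. Sum over the dyadic $b<2A$. □

### Cutting out a window

Let $x,h,g$ be as in Theorem 1. Equivalence of norms on polynomials gives

$$|g(z)|+h|\nabla g(z)|\le Cn\,(1+|z-x|/h)^\ell,\qquad z\in\mathbb C^D. \tag{16}$$

Let $K\le n$ be a positive integer, and put $\delta=h/(2K)$ and $A=7L/\delta$. Call a node *steep* if $a_k>A$. Let $B\subset B'\subset B(x,h)$ be closed balls centred at $x$ whose radii differ by $\delta$. Let $P'$ be the sum of $\psi(a_k)$ over the steep nodes centred in the shell $B'\setminus B$.

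**Proposition 1.** *There are a function $\omega:\mathbb R^D\to[0,1]$, a set $\mathcal R$ of nodes of $\hat q$ containing all steep nodes centred in $B$, and an admissible network $w$ without constant term, such that:*

*(i) $\omega\ge1/2$ on $B$, and $\omega(u)\le Ce^{-L-\operatorname{dist}(u,B')/h}$ for $u\notin B'$;*

*(ii) $\omega\,(\hat q-g)\simeq\sum_{k\in\mathcal R}c_k\Gamma_k+w$;*

*(iii) $\operatorname{pen}(w)\le\Lambda\{K^{D+1}\psi(1/h)+P'\}$, where $\Lambda$ does not depend on $K$.*

*Proof in case (G).* Let $B''$ be the ball halfway between $B$ and $B'$, and put

$$\omega(u)=(A^2/\pi)^{D/2}\int_{B''}e^{-A^2|u-t|^2}dt.$$

This function is entire, with $|\omega(u+iy)|\le\omega(u)e^{A^2|y|^2}$. At a real point at distance $\eta$ from the boundary of $B''$, it differs from the indicator of $B''$ by at most $Ce^{-A^2\eta^2/2}$. This gives (i).

A steep node is negligible at distance more than $\delta/4$ from its centre. Hence $\omega\Gamma_k\simeq\Gamma_k$ for the steep nodes centred in $B$, which we take as $\mathcal R$. Likewise $\omega\Gamma_k\simeq0$ for the steep nodes centred outside $B'$. By (12), these errors remain negligible after weighting and summing.

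For a steep node centred in the shell, (11) shows that $c_k\omega\Gamma_k$ is a $(2a_k,1/a_k,1)$-packet. By Lemma 2, all these terms together are represented at a cost of at most $\Lambda P'$.

What remains is
$$\omega\Big(c_0+\sum_{a_k\le A}c_k\Gamma_k-g\Big).$$
Here $|c_0|\le n$, since $c_0$ is the limit of $\hat q$ at infinity. By (11), (15), (16) and the decay of $\omega$, this function is a $(2A,h,\Lambda)$-packet. Since $Ah=14LK$, Lemma 2 and (9) represent it at a cost of at most $\Lambda K^{D+1}\psi(1/h)$. □

*Proof in case (L).* **Step 1: the cut points.** The shell consists of two intervals of length $\delta$. Let $N$ be the number of steep nodes centred in it, so that $N\psi(A)\le P'$. In the middle third of each interval choose a point at distance at least $\delta/(6(N+1))$ from all steep centres. Call these points $\tau_1<\tau_2$.

Choose the integer $J$ with $(N+1)A\le2^J<2(N+1)A$. Then $J\le C\log n$, and (9) gives

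$$\psi(2^J)\le2\psi(A)+2P'\le28LK\psi(1/h)+2P'. \tag{17}$$

Put $H^\tau_j(u)=\Gamma(2^j(u-\tau))$ and $\omega=H_J^{\tau_1}-H_J^{\tau_2}$. Property (i) follows from (10).

**Step 2: one cut.** Fix $\tau\in\{\tau_1,\tau_2\}$ and omit it from the notation $H_j$. Call node $k$ *close* if
$$\min(a_k,2^J)\,|t_k-\tau|\le L.$$
By the choice of $\tau$ and $J$, every close node has $a_k\le2^J$. Let $\mathcal R_\tau$ be the set of nodes which are not close and have $t_k>\tau$.

For $k\in\mathcal R_\tau$ we have $\Gamma_k(\tau)\le e^{-L}$. We also have $\Gamma_k(1-H_J)\le e^{-L/2}$ on $\mathbb R$, as one sees on either side of the midpoint of $\tau$ and $t_k$. For a node which is not close and has $t_k<\tau$, the same argument gives $1-\Gamma_k(\tau)\le e^{-L}$ and $(1-\Gamma_k)H_J\le e^{-L/2}$.

Write $\hat q=\hat q(\tau)+\sum_kc_k\{\Gamma_k-\Gamma_k(\tau)\}$ and multiply by $H_J$. Using (12), we get

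$$\hat qH_J\simeq\sum_{k\in\mathcal R_\tau}c_k\Gamma_k+\hat q(\tau)H_J+V_JH_J,\qquad V_j=\sum_{k\text{ close},\ a_k\le2^j}c_k\{\Gamma_k-\Gamma_k(\tau)\}. \tag{18}$$

The middle term is one admissible node, because $|\hat q(\tau)|\le n$. With $V_{-1}=0$, the last term telescopes:

$$V_JH_J=\sum_{j=0}^J\phi_j,\qquad\phi_j=(V_j-V_{j-1})H_j+V_{j-1}(H_j-H_{j-1}).$$

By Lemma 3, each dyadic range of slopes contains at most $\Lambda$ close nodes. So on the strip $|y|\le2^{-j}$, the functions $V_j$ and $V_{j-1}$ are bounded by $\Lambda n2^{j\beta}$, and their derivatives by $\Lambda n2^{j(\beta+1)}$.

Each term of $\phi_j'$ contains one of the factors
$$(V_j-V_{j-1})',\qquad H_j',\qquad H_{j-1}',\qquad H_j-H_{j-1}.$$
By (10), each of these supplies the decay $C\exp\{-2^j|u-\tau|/(2L)\}$. For the first one, use
$$e^{-a_k|u-t_k|}\le\min(1,e^{L-a_k|u-\tau|})\le e^{1-a_k|u-\tau|/L}$$
and $a_k>2^{j-1}$. Also $\phi_j(-\infty)=0$. Thus $\phi_j$ is a $(2^j,2L2^{-j},\Lambda)$-packet. By Lemma 2, the last two terms of (18) are represented at a total cost of at most $\Lambda\psi(2^J)$.

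**Step 3: both cuts.** We have $\mathcal R_{\tau_2}\subset\mathcal R_{\tau_1}$. The set $\mathcal R=\mathcal R_{\tau_1}\setminus\mathcal R_{\tau_2}$ contains every steep node centred in $B$, since such a centre is at distance at least $\delta/3$ from both cuts. Subtracting the two versions of (18) gives the required representation of $\omega\hat q$.

**Step 4: the polynomial.** Choose $j_0$ with $1/h\le2^{j_0}<2/h$. Then $\omega g$ is the sum of $g(H_{j_0}^{\tau_1}-H_{j_0}^{\tau_2})$ and of the terms $\pm g(H_j^\tau-H_{j-1}^\tau)$, for $j_0<j\le J$ and $\tau\in\{\tau_1,\tau_2\}$. By (10) and (16), each term with index $j\ge j_0$ is a $(2^j,2^{2-j},C)$-packet. Lemma 2 represents their sum at a cost of at most $\Lambda\psi(2^J)$. Together with (17), this proves (ii) and (iii). □

*Proof of Theorem 1.* Put $\mathcal B=\sum_{X_i\in B(x,h)}(g-m)^2(X_i)$. We apply Proposition 1 with an integer $K$ bounded by a power of $\log n$, to be fixed below. Let

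$$v=\sum_{k\in\mathcal R}c_k\Gamma_k+w,\qquad P_{\mathcal R}=\sum_{k\in\mathcal R}\psi(a_k),$$

$$S=\sum_i\omega(X_i)(\hat q-m)^2(X_i),\qquad T=\sum_i\omega(X_i)(g-m)^2(X_i).$$

By (i) and (16), $T\le\mathcal B+o(1)$. For the same reason, the function $F=(1-\omega)\hat q+\omega g$ exceeds $n$ in modulus by at most a negligible amount.

By (ii), $F\simeq\hat q-v$. This network is obtained from $\hat q$ by deleting the nodes in $\mathcal R$ and appending those of $-w$. By convexity,
$$(Y_i-F)^2\le(1-\omega)(Y_i-\hat q)^2+\omega(Y_i-g)^2$$
at each $X_i$. Substituting in (13) and expanding the squares gives

$$S+\gamma P_{\mathcal R}\le T+2\sum_i\varepsilon_iv(X_i)+\gamma\operatorname{pen}(w)+2\gamma+o(1).$$

Since $\omega^2\le\omega$, we have $\|v\|_n^2\le2S+2T+o(1)$. By (12) and (iii), $\operatorname{pen}(v)\le n^3$. Lemma 1 therefore applies, and it yields

$$S+\gamma P_{\mathcal R}\le3\mathcal B+3\gamma\operatorname{pen}(w)+6\gamma. \tag{19}$$

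Now let $B_j=B(x,h/2+j\delta)$ for $j=0,\dots,K$, and put

$$Z_j=\frac12\sum_{X_i\in B_j}(\hat q-m)^2(X_i)+\gamma\sum_{k\text{ steep},\ t_k\in B_j}\psi(a_k).$$

Take $B=B_j$ and $B'=B_{j+1}$, so that $\gamma P'\le Z_{j+1}-Z_j$. By (19) and (iii), there is a power $\Lambda_0\ge1$ of $\log n$, independent of $K$, such that for $0\le j<K$

$$Z_j\le E+\Lambda_0(Z_{j+1}-Z_j),\qquad E=3\mathcal B+\gamma\Lambda_0K^{D+1}\psi(1/h).$$

Equivalently,
$$Z_j-E\le\frac{\Lambda_0}{\Lambda_0+1}\,(Z_{j+1}-E).$$
Choose $K=\lceil\Lambda_0L\rceil$ and iterate. Since $Z_K\le n^C$, we obtain

$$Z_0\le E+e^{-L/2}Z_K\le E+1.$$

As $A=14LK/h\le\Lambda/h$, this implies (5). □

### From windows to points

Assume also (a4). With probability at least $1-1/n$, every axis-parallel cube $Q\subset\mathcal X$ of volume $|Q|\ge L/n$ contains between $cn|Q|$ and $Cn|Q|$ design points. This follows from Chernoff's bound for dyadic cubes, since $Q$ contains one of comparable size and is covered by a bounded number of them. We now work on this event too.

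Let $(x,h,g)$ be balanced, with $nh^D\ge L$. Then $\mathcal B\le C$. Moreover $|g|\le M+1$ on a cube of side comparable to $h$ inside $B(x,h)$, so $|g|\le C$ on the whole ball. Theorem 1 gives

$$\sum_{X_i\in B(x,h/2)}(\hat q-g)^2(X_i)+\sum_{\substack{k:\ t_k\in B(x,h/2)\\ a_k>\Lambda_1/h}}\psi(a_k)\le\Lambda_1\psi(1/h), \tag{20}$$

where $\Lambda_1\ge\log n$ is a fixed power of $\log n$.

**Proposition 2.** *In this setting, let $z\in B(x,h/4)\cap\mathcal X$, and let $r\le h/(8\sqrt D)$ satisfy $nr^D\ge L^{2D+2}$. Suppose that no node with $a_k>1/r$ is centred within distance $2\sqrt D\,r$ of $z$. Then, for $|\nu|\le\ell$,*

$$|\partial^\nu(\hat q-g)(z)|\le\Lambda\left\{\frac{\psi(1/h)}{nr^{D+2|\nu|}}\right\}^{1/2}.$$

*Proof.* Let $u+iy$ lie in the polydisc of radius $r$ about $z$. Each node satisfies $a_k|y|\le\sqrt D$ or $|u-t_k|\ge|y|$. In case (G), (11) then gives $|\Gamma_k|\le e^D$. In case (L), the argument of $\Gamma$ has imaginary part at most 1 in modulus, or real part at least 1 in modulus. So $\Gamma_k$ has no pole in the polydisc, and $|\Gamma_k|\le2$.

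By (12) and (16), $\hat q-g$ is therefore holomorphic and bounded by $n^C$ on the polydisc. Let $\Pi$ be its Taylor polynomial at $z$, of degree $L$ in each variable. By Cauchy's estimates, $\hat q-g-\Pi$ is negligible on the polydisc of radius $r/2$.

Take a cube $Q\subset\mathcal X$ of side $r/4$ with a vertex at $z$. It lies in $B(x,h/2)$. Put $W=\max_Q|\Pi|$. Markov's inequality for polynomials gives

$$\max_Q|\partial^\nu\Pi|\le(8L^2/r)^{|\nu|}\,W. \tag{21}$$

Hence $|\Pi|\ge W/2$ on a subcube of side $r/(16DL^2)$. That subcube has volume at least $L/n$, so it contains at least $nr^D/\Lambda$ design points. By (20),
$$W^2\le\Lambda\psi(1/h)/(nr^D).$$
Since $\partial^\nu\Pi(z)=\partial^\nu(\hat q-g)(z)$, the result follows from (21). □

*Proof of Theorem 2.* Since $1/n\le h\le1/a_*$, we have $\psi(1/h)=(a_*h)^{-\theta}$. By (20), a node centred in $B(x,h/2)$ satisfies either $a_k\le\Lambda_1/h$ or
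$$(a_k/a_*)^\theta\le\Lambda_1(a_*h)^{-\theta}.$$
In both cases $a_k\le\Lambda_1^{1/\theta}/h$.

Apply Proposition 2 with $z=x$ and $r=h\Lambda_1^{-1/\theta}$. If the constant in $\rho_n$ is large enough, then $nh^D\ge\rho_n$ implies $nr^D\ge L^{2D+2}$, and the resulting bound implies (7). □

*Proof of Corollary 1.* Take $\ell=\lceil s_1\rceil$, $g=g_x$ and $h=(H^2n)^{-1/(2s+D)}$. This triple is balanced, and
$$(nh^{D+2|\nu|})^{-1/2}=Hh^{s-|\nu|}.$$
Moreover $nh^D$ is at least a fixed positive power of $n$, and $h\le1/a_*$ in both parts.

In part (i), both $\rho_n$ and $h^{-\theta/2}$ are bounded by $\exp(C\sqrt{\log n\log\log n})$. In part (ii), $\rho_n=(\log n)^C$ and $a_*h$ is a constant. Apply Theorem 2. □

*Proof of Theorem 3.* Here $\psi(1/h)=1$. By (20), at most $\Lambda_1$ nodes with $a_k>\Lambda_1/h$ are centred in $B(x,h/2)$. Put $r=h/(8\sqrt D\,\Lambda_1\log n)$ and remove the balls of radius $2\sqrt D\,r$ about their centres. These balls have total volume at most $h^D/\log n$. Proposition 2 applies at every remaining point of $B(x,h/4)\cap\mathcal X$. □

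*Proof of Corollary 2.* By Corollary 1(i), $[\hat q^{(p+1)}]^2$ differs from $[m^{(p+1)}]^2$ by at most $n^{-(s-p-1)/(2s+1)+o(1)}$, uniformly on $[0,1]$. Each window contains at most $Cn|I|$ design points.

Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity in $I$ for the others. With probability tending to one, this gives

$$\Big|\sum_{X_i\in I}[m^{(p+1)}(X_i)]^2-n\int_I[m^{(p+1)}]^2f_X\Big|\le C\sqrt{n|I|\log n}$$

for all the windows considered. On these windows the integral is at least a constant multiple of $|I|$.

Finally, $\hat\sigma_\varepsilon$ differs from the sample standard deviation of the errors by at most $\sup_{[0,1]}|\hat q-m|\le n^{-s/(2s+1)+o(1)}$. That sample standard deviation is $\sigma_\varepsilon+O_p(n^{-1/2})$. Substituting these bounds in $\hat h_I/h_I$ proves the claim. □
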